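# Finding $k$ Centers with the Optimal Fairness Factor 2: Faster Algorithms and a Tight Bound for Small $k$

Claude

*Autonomous unpublished manuscript*

Given $n$ points in a metric space, a set of centers is $\alpha$-fair if every point has a center within $\alpha$ times the distance to its $\lceil n/k\rceil$-th nearest neighbor. A 2-fair set of at most $k$ centers always exists, and no smaller factor can be guaranteed. The standard algorithm for finding one takes quadratic time. We give a randomized algorithm that finds one with high probability in time $\tilde O(\min\{nk^2,\ n^{9/5}k^{1/5}\})$, given constant-time access to distances. This is polynomially below $n^2$ whenever $k\le n^{1-\varepsilon}$. We also prove that $\Omega(nk^2)$ distance queries are necessary, even for fairness factor $2.05$, if $k$ exceeds an absolute constant and $k^3\ln n\le n$. In this range the complexity of optimal fairness is therefore $\tilde\Theta(nk^2)$, while a larger constant factor is known to be attainable in time $\tilde O(nk)$. Our algorithms guarantee fairness only and do not bound the clustering cost.

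## 1 INTRODUCTION

When $k$ facilities serve $n$ people, each person may reasonably expect a facility about as close as their $n/k$ nearest neighbors. Jung, Kannan and Lutz [11] made this expectation the definition of individual fairness in clustering. They proved that a greedy algorithm meets it up to a factor of 2 in every metric space, and that some instances admit nothing better.

The greedy algorithm needs the *fair radius* of every point, that is, the distance to its $\lceil n/k\rceil$-th nearest neighbor. Computing these radii from all pairwise distances takes quadratic time, and Jung et al. identify the radii as the bottleneck of their implementation. By comparison, the classical 2-approximation for $k$-center runs in time $O(nk)$ [10].

Ebbens, Funk, Höckendorff, Sohler and Weil [8] showed that all fair radii can be approximated within a factor of 5 in time $\tilde O(nk)$. The error passes into the fairness guarantee, so their fast algorithm loses a factor of 10 where their quadratic algorithm loses 2. This leaves a basic question: how much time does the optimal factor 2 require?

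We show that quadratic time is unnecessary unless $k=n^{1-o(1)}$. We also show that time $\tilde O(nk)$ is not enough. For $k$ up to roughly $n^{1/3}$, the answer is $nk^2$, up to logarithmic factors.

## 2 OUR CONTRIBUTIONS

Our algorithms relax neither the factor 2, nor the number of centers, nor the neighborhood size $n/k$. They work in any metric with constant-time distance queries.

**Result 1 (see Theorem 8).** *A 2-fair set of at most $k$ centers can be computed with probability at least $1-1/n$ in time $\tilde O(nk^2)$.*

Uniform sampling gives $\tilde O(nk^3)$, as explained in Section 4. To save a factor of $k$, we let the accuracy of a radius estimate depend on the point. If a point would serve many others, it may become a center on the strength of a coarse estimate, because few such centers can occur. If it would serve few others, we can locate most of its neighborhood and refine the estimate cheaply by importance sampling.

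For large $k$ we use a different algorithm.

**Result 2 (see Theorem 12).** *A 2-fair set of at most $k$ centers can be computed with probability at least $1-1/n$ in time $\tilde O(n^{9/5}k^{1/5})$.*

This algorithm simulates the exact greedy algorithm and uses the triangle inequality to skip most distances. When too few distances can be skipped, we prove that there are centers to spare, and a coarse solution suffices. To our knowledge, this is the first algorithm with factor 2 that is subquadratic for all $k\le n^{1-\varepsilon}$.

**Result 3 (see Theorems 16 and 17).** *There is a constant $k_0$ with the following property. Finding a $2.05$-fair set of at most $k$ centers with probability $2/3$ requires $\Omega(nk^2)$ distance queries if $k\ge k_0$ and $k^3\ln n\le n$. It requires $\Omega(nk)$ queries whenever $k_0\le k\le n/k_0$.*

The lower bounds are unconditional. For larger $k$ than the first bound covers, a gap between our upper and lower bounds remains. Like the algorithm of [11], and unlike those of [8], our algorithms give no guarantee on the $k$-center cost.

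## 3 RELATED WORK

The greedy algorithm of Jung et al. [11] is essentially the construction of density nets by Chan, Dinitz and Gupta [3] and Plesník's algorithm for priority $k$-center [17].

Much subsequent work combines fairness with a cost objective. It assumes that an $\alpha$-fair solution exists and violates its fairness by a constant factor. For $k$-median and $k$-means this factor is 7 in Mahabadi and Vakilian [14], 8 in Negahbani and Chakrabarty [16], and 3 in Vakilian and Yalçıner [18]. Bateni et al. [2] obtain factor 6 with a local search running in time $\tilde O(nk^2)$. Cui, Feng and Huang [6] give a fast local search for Euclidean $k$-means. For $k$-center, Ebbens et al. [8] obtain factor 2 in time $O(n^2+kn\log n)$ and factor 10 in time $\tilde O(nk+k^2/\varepsilon)$, with cost factors $2$ and $2+\varepsilon$. With $\alpha=2$, their fast algorithm yields a 20-fair set on every input.

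Estimating neighborhood radii from a uniform sample appears in Czumaj and Sohler [7] and in [8]. Chen et al. [4] use uniform sampling for proportional fairness with slightly enlarged coalitions. Kehne [12] bounds the number of sampled ballots needed for justified representation in elections. Kellerhals and Peters [13] show that a $\beta$-fair set is $(1+\beta)$-proportionally fair when the candidate centers are exactly the input points. Our outputs are thus also 3-proportionally fair in that setting.

We use several standard ideas. The halving argument in Lemma 7 is familiar from least-element lists [5]. Bounding distances through pivots is a common technique in metric search [15], and the symmetry argument in Lemma 9 is of the kind used in sampling lemmas [9]. The last step of Theorem 16 is the usual change of measure from bandit lower bounds [1].

## 4 PRELIMINARIES

The input is a metric space $(P,d)$ with $n$ points and an integer $1\le k\le n$. Distance queries and arithmetic operations take constant time. We write $B(p,r)$ for the closed ball and $d(p,C)=\min_{c\in C}d(p,c)$, with $d(p,\emptyset)=\infty$. The notation $\tilde O$ hides powers of $\log n$. We assume that $n$ exceeds a suitable constant, and set
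$$q=\lceil n/k\rceil,\qquad \sigma=30\ln n.$$

**Definition 1 (fair radius).** The fair radius $r_k(p)$ is the smallest $r$ with $|B(p,r)|\ge q$.

**Definition 2 (fair set).** A set $C\subseteq P$ is *$\alpha$-fair* if $d(p,C)\le\alpha\, r_k(p)$ for all $p\in P$.

Given radii $\rho(p)\ge0$, the *greedy algorithm* scans $P$ by nondecreasing $\rho$ and adds $p$ to $C$ if $d(p,C)>2\rho(p)$. If $c'$ is added after $c$, then $d(c,c')>\rho(c)+\rho(c')$. Hence the balls $B(c,\rho(c))$ of the added points are disjoint. With $\rho=r_k$ this gives a 2-fair set of at most $k$ centers in time $O(n^2)$.

For a point $p$, order $P$ by distance from $p$, breaking ties by index. An initial segment of this order is a *prefix of $p$*. Its *radius* is the largest distance from $p$ within it, or 0 if it is empty. We store a prefix by its last point, so membership can be tested in constant time.

Selecting each entry of an array independently with a common probability takes time proportional to one plus the number selected, by skipping geometrically distributed gaps.

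**Lemma 3.** *Consider an ordered list of at least $m\ge1$ points and let $0<\Delta<m/2$. Select each point $x$ independently with probability $\pi(x)>0$, and give it weight $1/\pi(x)$ if selected. Suppose that those of the first $\lceil m\rceil$ points that have $\pi(x)<1$ satisfy*
$$\max_x\frac1{\pi(x)}\le\frac{\Delta}{\sigma}\qquad\text{and}\qquad\sum_x\frac1{\pi(x)}\le\frac{\Delta^2}{\sigma}.$$
*Then, with probability at least $1-2n^{-11}$, the shortest initial segment of weight at least $m-\Delta$ exists and has length between $m-2\Delta$ and $\lceil m\rceil$.*

*Proof.* An initial segment of length $j\le\lceil m\rceil$ has expected weight $j$ and variance at most $\Delta^2/\sigma$. By Bernstein's inequality, its weight deviates by $\Delta$ or more in a given direction with probability at most $e^{-3\sigma/8}\le n^{-11}$. Apply this with $j=\lceil m\rceil$ and $j=\lceil m-2\Delta\rceil-1$. ∎

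**Lemma 4.** *Let $L\subseteq P$, $1\le m\le|L|$ and $0<\eta\le1/2$. With probability $1-O(n^{-3})$ and in time $\tilde O(n^2/(\eta^2m))$, we can compute $\theta(p)$ for all $p\in P$ such that*
$$|\{x\in L: d(p,x)<\theta(p)\}|<m\qquad\text{and}\qquad|L\cap B(p,\theta(p))|\ge(1-\eta)m.$$

*Proof.* Draw one sample from $L$ with $\pi=\min\{1,8\sigma/(\eta^2m)\}$. By a Chernoff bound it has size $\tilde O(n/(\eta^2m))$. For each $p$, apply Lemma 3 to $L$ ordered by distance from $p$, with $\Delta=\eta m/2$. Let $\theta(p)$ be the distance to the last point of the resulting segment. ∎

For $L=P$ and $m=n/k$, the lemma gives $\theta(p)\le r_k(p)$, so the greedy algorithm with radii $\theta$ is 2-fair. If $\eta=1/(3k)$, then $k+1$ of its balls cannot be disjoint. This is the $\tilde O(nk^3)$ algorithm mentioned above.

## 5 2-FAIR CENTERS IN TIME $\tilde O(nk^2)$

We assume $4k^2\le n$, since otherwise the exact greedy algorithm is fast enough.

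### 5.1 ADAPTIVE ACCURACY

Let $I=\lceil\log_2(4k)\rceil$ and $\Gamma=4I(1+\ln n)$. For each *level* $0\le i\le I$, put $\delta_i=2^{-i}$ and $T_i=k2^i$. Let $N_i(p)$ be the prefix of $p$ of length $\lceil(1-\delta_i)n/k\rceil$, and let $\rho_i(p)$ be its radius. Let $N(p)$ be the prefix of length $q$. For $i<I$ we have $T_i<n$ and $\delta_in/k=n/T_i$, so
$$|N(p)\setminus N_i(p)|\le n/T_i+1\le 2n/T_i.\tag{1}$$

For each point $p$, the algorithm keeps a level $i(p)$ and a prefix $A(p)$. It aims to maintain
$$N_{i(p)}(p)\subseteq A(p)\subseteq N(p).\tag{2}$$
It also keeps a center set $C$ and a current radius $\tau$, both of which only grow. A point $p$ is *$i$-active* if
$$d(p,C)>2\max\{\tau,\rho_i(p)\}.$$
A point that stops being $i$-active never becomes $i$-active again.

We measure the usefulness of a center on random *landmarks* $w_1,w_2,\dots$. For a point $p$ at level $i<I$, define
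$$S(p)=\{\ell<T_i:\ w_\ell\text{ is $i$-active and }d(p,w_\ell)\le2\max\{\tau,\rho_i(w_\ell)\}\},\qquad \operatorname{gain}(p)=\sum_{\ell\in S(p)}\frac1\ell .$$
Thus $S(p)$ indexes the landmarks that would stop being $i$-active if $p$ became a center.

> **Algorithm 1: FairSweep**
>
> 1. Draw $T_{I-1}$ landmarks independently and uniformly from $P$. Compute $N_i(w_\ell)$ and $\rho_i(w_\ell)$ exactly for all $\ell$ and all $i<I$.
> 2. Set $C=\emptyset$. For all $p$, set $i(p)=0$ and $A(p)=\{p\}$. Put all points in a min-heap keyed by the radius of $A(p)$.
> 3. While the heap is nonempty, extract its minimum $p$. Let $\tau$ be its key and $i=i(p)$.
>    - (a) If $d(p,C)\le2\tau$, discard $p$.
>    - (b) Otherwise, if $i=I$ or $\operatorname{gain}(p)\ge\Gamma\delta_i$, add $p$ to $C$.
>    - (c) Otherwise, extend $A(p)$ by calling Refine, set $i(p)=i+1$ and reinsert $p$.
> 4. Return $C$.

**Lemma 5.** *As long as (2) holds, $|C|\le k$. If (2) holds throughout, the output is 2-fair.*

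*Proof.* A discarded point satisfies $d(p,C)\le2\tau\le2r_k(p)$, and every other point eventually becomes a center. This proves fairness.

Suppose that $k+1$ centers are added. As in the greedy algorithm, their sets $A(c)$ are disjoint. Each pair $(\ell,i)$ contributes to the gain of at most one center, so the gains of the centers added below level $I$ sum to at most $I(1+\ln n)=\Gamma/4$. The values $\delta_{i(c)}$ of these centers therefore sum to at most $1/4$. Centers of level $I$ contribute at most $(k+1)/(4k)\le1/2$ more. Hence
$$n\ge\sum_c|A(c)|\ge\sum_c(1-\delta_{i(c)})\frac nk\ge\Big(k+\frac14\Big)\frac nk,$$
a contradiction. ∎

### 5.2 REFINING A RADIUS

Let $\varphi_i(x)$ be the smallest $\ell<T_i$ such that $w_\ell$ is currently $i$-active and $x\in N_i(w_\ell)$. If there is none, let $\varphi_i(x)=T_i$.

> **Algorithm 2: Refine** (for a point $p$ at level $i<I$, with $T=T_i$)
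>
> 1. Let $\bar a$ be the average of $\varphi_i(x)\cdot\mathbf 1[x\in A(p)]$ over $\lceil2\sigma T\rceil$ independent uniform points $x\in P$. Set $\lambda=2\bar a+4$.
> 2. Define $\psi(x)=\varphi_i(x)$ if $\varphi_i(x)\in S(p)$, and $\psi(x)=T$ otherwise.
> 3. Select each $x\in P$ independently with probability $\pi(x)=\min\{1,\ 16\sigma\lambda T^2/(n\psi(x))\}$, giving it weight $1/\pi(x)$.
> 4. Find the shortest prefix of $p$ of weight at least $(1-\delta_i/4)n/k$. If it is longer than $A(p)$, it replaces $A(p)$.

The *load* of this call is $\Phi=\sum_{x\in N_i(p)}\varphi_i(x)$.

**Lemma 6.** *Suppose that (2) holds when Refine is called. Conditioned on all earlier random choices, with probability $1-O(n^{-10})$ the call establishes (2) for level $i+1$ and takes $\tilde O(T_i(1+\Phi/n))$ steps. Here an evaluation of $\varphi_i$ counts as one step.*

*Proof.* The variables averaged in Step 1 lie in $[0,T]$. By (1) and (2), their mean $a$ satisfies $\Phi/n\le a\le\Phi/n+2$. Chernoff bounds give $a/2-1\le\bar a\le2a+1$ with probability $1-O(n^{-10})$. In that case
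$$\Phi/n+2\le\lambda\le4\Phi/n+14.$$

Suppose that $x\in N_i(p)$ and $\ell=\varphi_i(x)<T$. Then
$$d(p,w_\ell)\le d(p,x)+d(x,w_\ell)\le\tau+\rho_i(w_\ell),$$
so $\ell\in S(p)$. Hence $\psi=\varphi_i$ on $N_i(p)$, and (1) gives
$$\sum_{x\in N(p)}\psi(x)\le\Phi+2n\le\lambda n.$$

We apply Lemma 3 with $m=n/k$ and $\Delta=\delta_in/(4k)=n/(4T)$. If $\pi(x)<1$, then $1/\pi(x)=n\psi(x)/(16\sigma\lambda T^2)\le\Delta/\sigma$. Over $N(p)$, these values sum to at most $n^2/(16\sigma T^2)=\Delta^2/\sigma$. So the prefix found in Step 4 has length between $(1-\delta_{i+1})n/k$ and $q$, as required.

To implement Step 3, we sample from $N_i(w_\ell)$ for each $\ell\in S(p)$, at the rate belonging to $\psi=\ell$, and keep the points with $\psi(x)=\ell$. We also sample from $P$ at the rate belonging to $\psi=T$ and keep the points with $\psi(x)=T$. Refine is called only if $\operatorname{gain}(p)<\Gamma\delta_i=\Gamma k/T$. The expected number of points drawn is therefore at most
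$$16\sigma\lambda T+\sum_{\ell\in S(p)}\frac{2n}k\cdot\frac{16\sigma\lambda T^2}{n\ell}\le16\sigma\lambda T(1+2\Gamma).$$
By a Chernoff bound, the actual number exceeds twice this bound with probability at most $n^{-10}$. Step 4 only sorts the sample. ∎

### 5.3 BOUNDING THE TOTAL LOAD

A single load can be large. Moreover, the centers depend on the landmarks and determine which landmarks stay active. We deal with this dependence through a tail bound strong enough for a union bound over all executions.

Fix a level $i<I$ and a total order $\prec$ on $P$. For $t\ge0$, let
$$Q_t(x)=\{p:\ x\in N_i(p),\text{ and }w_\ell\prec p\text{ for all }\ell\le t\text{ with }x\in N_i(w_\ell)\},\qquad Z_t=\sum_{x\in P}|Q_t(x)|.$$

**Lemma 7.** *For fixed $i$, $\prec$ and $t\ge1$, we have $Z_t\le92n^2(\ln n)/t$ with probability at least $1-n^{-10k}$.*

*Proof.* The sets $Q_\ell(x)$ shrink as $\ell$ grows. Say that step $\ell$ *halves* $x$ if $w_\ell$ is among the $\lceil|Q_{\ell-1}(x)|/2\rceil$ largest elements of $Q_{\ell-1}(x)$. Then $|Q_\ell(x)|<|Q_{\ell-1}(x)|/2$. So each $x$ is halved at most $1+\log_2n$ times.

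Let $y_\ell$ be $k/(2n)$ times the number of points halved in step $\ell$. These points lie in $N_i(w_\ell)$, so $0\le y_\ell\le1$. We also have
$$\sum_{\ell\le t}y_\ell\le\frac k2(1+\log_2n),\qquad \mu_\ell:=\mathbb E[y_\ell\mid w_1,\dots,w_{\ell-1}]\ge\frac{kZ_{\ell-1}}{4n^2}.$$

Since $e^{-y}\le1-y/2$ on $[0,1]$, the conditional expectation of $e^{\mu_\ell/2-y_\ell}$ is at most 1. Thus $\exp\big(\sum_{\ell\le t}(\mu_\ell/2-y_\ell)\big)$ has expectation at most 1. By Markov's inequality, with probability at least $1-n^{-10k}$,
$$\frac{tkZ_t}{4n^2}\le\sum_{\ell\le t}\mu_\ell\le2\sum_{\ell\le t}y_\ell+20k\ln n\le23k\ln n.\qquad∎$$

**Theorem 8.** *For every metric space on $n$ points and every $1\le k\le n$, a 2-fair set of at most $k$ centers can be computed with probability at least $1-1/n$ in time $\tilde O(nk^2)$.*

*Proof.* There are at most $nI$ calls to Refine. By Lemma 6, all of them succeed with probability $1-O(n^{-8})$. Assume that they do. Lemma 5 then gives correctness, and it remains to bound the time.

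A *history* is a sequence $(c_1,\tau_1),\dots,(c_j,\tau_j)$ with $j\le k$, where the $c_a$ are points and $\tau_1\le\dots\le\tau_j$ are distances occurring in $P$. There are at most $n^{4k}$ histories. With $\tau_0=0$ and $\tau_{j+1}=\infty$, a history defines the states
$$(\{c_1,\dots,c_a\},\tau),\qquad 0\le a\le j,\quad\tau_a\le\tau\le\tau_{a+1}.$$
For a fixed level $i$, the sets of $i$-active points in these states are nested. So we can fix a total order $\prec$, depending only on the history and on $i$, in which each of these sets is a final segment. With probability at least $1-n^{4k+2-10k}\ge1-n^{-4}$, the bound of Lemma 7 holds for all histories, all $i<I$ and all $1\le t<T_i$.

Now take the history formed by the centers that the algorithm adds and the values of $\tau$ at which it adds them. Every state of the execution is a state of this history. When $p$ is refined at level $i$, it is $i$-active, and hence so is every landmark $w_\ell\succeq p$. Therefore, if $x\in N_i(p)$ and $\varphi_i(x)>t$ at that moment, then $p\in Q_t(x)$. Each point is refined at most once per level, so the loads at level $i$ sum to at most
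$$\sum_{t=0}^{T_i-1}Z_t\le n^2+\sum_{t=1}^{T_i-1}\frac{92n^2\ln n}t=O(n^2\log^2n).$$
By Lemma 6, the calls at level $i$ take $\tilde O(nT_i)$ steps in total. Computing the sets $S(p)$ at this level takes $O(nT_i)$ time. Finally, $\sum_{i<I}T_i=O(k^2)$.

Preprocessing the landmarks takes time $\tilde O(nk^2)$. Maintaining $d(p,C)$ for all $p$ takes time $O(nk)$ and lets us test a landmark for activity in constant time. To evaluate $\varphi_i(x)$, we store the increasing list of all $\ell<T_i$ with $x\in N_i(w_\ell)$ and delete inactive entries from its front on demand. These lists have total length $O(nk)$, which bounds the cost of all deletions. We abort if the resulting time bound is exceeded. ∎

## 6 SUBQUADRATIC TIME FOR LARGE $k$

Let $M=(n/k)^{1/5}$ and $\eta=1/M^2$. We assume $k\ge n^{3/8}$, since otherwise Theorem 8 is faster. This gives $M^3\le k$. We also assume $M\ge2$, since otherwise the exact greedy algorithm is fast enough.

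### 6.1 CHOOSING PIVOTS

Suppose that we know all points at distance less than $\theta$ from a point $c$. Then they include all points at distance less than $\theta-d(c,x)$ from $x$. The next lemma chooses such *pivots* $c$ so that no further pivot would help many points $x$.

**Lemma 9.** *Given $L\subseteq P$, a procedure Pivots$(L)$ computes values $\theta(x),h(x)\in\mathbb R\cup\{\infty\}$ and a pointer to a list $\Lambda(x)$ of fewer than $n/M$ points, for all $x\in P$. With probability $1-O(n^{-3})$, it takes time $\tilde O(nkM^2)$ and the following hold.*

1. *If $|L|\ge n/M$, then $\theta(c)$ is finite and $|L\cap B(c,\theta(c))|\ge n/(2M)$ for all $c$. Otherwise $\theta=h=\infty$.*
2. *Every $b\in L$ with $d(b,x)<h(x)$ belongs to $\Lambda(x)$.*
3. *For every $c\in P$, at most $\eta n/k$ points $x$ satisfy $\theta(c)-d(c,x)>h(x)$.*

*Proof.* If $|L|<n/M$, take $\theta=h=\infty$ and $\Lambda(x)=L$. Otherwise, obtain $\theta$ from Lemma 4 with $m=n/M$ and accuracy $1/2$. This gives Property 1.

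For a pivot set $\Pi$, let $h(x)=\max_{c\in\Pi}(\theta(c)-d(c,x))$. Let $\Lambda(x)=\{b\in L:d(b,c)<\theta(c)\}$ for a pivot $c$ attaining the maximum. This list has fewer than $n/M$ points, and Property 2 follows from the triangle inequality. Adding a pivot takes time $O(n)$.

Put $s=kM^2$. Say that $c$ *improves* $x$ if $\theta(c)-d(c,x)>h(x)$. Start with $\Pi=\emptyset$ and $Q=P$, and repeat the following for $\lceil2\log_2n\rceil$ rounds or until $Q$ is empty.

- Add $\lceil16s\rceil$ independent uniform points of $Q$ to $\Pi$.
- Draw $O(s\log n)$ uniform points of $P$. Remove from $Q$ every $c$ that improves less than a $1/(2s)$ fraction of them.

By Chernoff bounds, with probability $1-O(n^{-3})$ every round keeps all $c$ that improve more than $n/s$ points and removes all $c$ that improve at most $n/(4s)$. Since $h$ only grows and $n/s=\eta n/k$, every removed point satisfies Property 3.

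In a given round, consider one additional uniform point $c\in Q$. By symmetry, it strictly beats all new pivots at a fixed $x$ with probability at most $1/(16s)$. So it improves at most $n/(16s)$ points in expectation, and more than $n/(4s)$ points with probability at most $1/4$. As long as the tests are correct, each round thus divides the expected size of $Q$ by at least 4. Hence $Q$ ends up empty with probability $1-O(n^{-3})$. The time is $\tilde O(ns)$. ∎

### 6.2 SIMULATING THE GREEDY ALGORITHM

The algorithm *reveals* some ordered pairs $(b,x)$ by storing $d(b,x)$ at $b$, ignoring repetitions. Let $\hat r(b)$ be the $q$-th smallest distance stored at $b$, or $\infty$ if fewer than $q$ are stored. Always $\hat r(b)\ge r_k(b)$.

A point $b$ is *unserved* if $d(b,C)>2r_k(b)$. The set $X$ holds the points not yet assigned to a center. The value $e(x)$ is a distance below which all pairs $(b,x)$ with $b$ unserved have been revealed. A minimum over an empty set is $\infty$. Put
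$$f=\lceil10M\ln n\rceil,\qquad E=(f+4\eta k)\,n/k.$$
Since $M^3\le k$, we have $E=\tilde O(n/M^2)$.

> **Algorithm 3: PivotSweep**
>
> 1. Set $C=\emptyset$, $X=P$ and $(\theta,h,\Lambda)=\text{Pivots}(P)$. Save $\theta_0=\theta$ and $h_0=h$. For each $x$, reveal $(b,x)$ for all $b\in\Lambda(x)$ and set $e(x)=h(x)$.
> 2. Let $c$ minimize $\hat r$ among the points with $d(c,C)>2\hat r(c)$. Let $x$ minimize $e$ over $X$. Set $\tau=\min\{\hat r(c),e(x)\}$. If $\tau=\infty$, return $C$.
> 3. If more than $E$ points $y\in X$ have $h_0(y)\le\tau$, go to Step 6.
> 4. Perform the first case that applies.
>    - (a) If $\hat r(c)<e(x)$, add $c$ to $C$ and remove its $q$ nearest revealed points from $X$. If also $2\tau\ge\theta(c)$, start a new *phase* by setting $(\theta,h,\Lambda)=\text{Pivots}(\{b:d(b,C)>2\tau\})$.
>    - (b) If $e(x)<h(x)$, reveal $(b,x)$ for all $b\in\Lambda(x)$ and set $e(x)=h(x)$.
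>    - (c) Reveal $(b,x)$ for all $b\in P$ and set $e(x)=\infty$.
> 5. Go to Step 2.
> 6. Draw a set $F$ of $f$ independent uniform points. Obtain radii $\rho'$ from Lemma 4 with $L=P$, $m=n/k$ and accuracy $\eta$. Starting from $C\cup F$, run the greedy algorithm with radii $\rho(p)=\max\{\tau,\rho'(p)\}$ and return the result.

In the next two lemmas we assume that all calls to Lemmas 4 and 9 succeed, and that $F$ meets every ball $B(c,\theta_0(c))$. By Property 1, the last event has probability at least $1-n^{-4}$.

**Lemma 10.** *The value $\tau$ never decreases. After Step 2, every unserved point $b$ has $r_k(b)\ge\tau$. A center $c$ added in Step 4(a) has $r_k(c)=\tau$, and $|X|=n-q|C|$ holds until Step 6.*

*Proof.* We use induction over the iterations, together with the following invariant: if $b$ is unserved, $y\in X$ and $d(b,y)<e(y)$, then $(b,y)$ has been revealed. It holds initially by Property 2.

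Let $b$ be unserved. It was also unserved when any earlier center $c'$ was added, so $r_k(b)\ge r_k(c')$. Therefore $d(b,c')>r_k(b)+r_k(c')$. The points removed for $c'$ lie in $B(c',r_k(c'))$, and hence $B(b,r_k(b))\subseteq X$.

If $r_k(b)<\min_{y\in X}e(y)$, the invariant gives $\hat r(b)=r_k(b)$. Then $b$ is a candidate in Step 2, so $\hat r(c)\le r_k(b)$. In either case $r_k(b)\ge\tau$.

The point $c$ of Step 2, if it exists, is unserved. So $\hat r(c)\ge r_k(c)$ is at least every earlier value of $\tau$. The minimum of $e$ over $X$ never decreases either, and thus $\tau$ is nondecreasing. In Step 4(a) we have $\tau\le r_k(c)\le\hat r(c)=\tau$, so the $q$ removed points lie in $B(c,r_k(c))\subseteq X$.

Finally, the set passed to Pivots contains all unserved points, because they have $r_k(b)\ge\tau$. By Property 2, Step 4(b) preserves the invariant. Step 4(c) clearly does. ∎

If the algorithm returns in Step 2, no point is unserved and $|C|\le n/q\le k$. We now treat the other exit.

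**Lemma 11.** *A set returned in Step 6 is 2-fair and has at most $k$ points.*

*Proof.* Every point left unserved by $C$ has $\rho(p)\le r_k(p)$, by Lemmas 4 and 10. So the output is 2-fair.

Let $A$ be the set of points added by the greedy algorithm, or its first $k+1$ points if it adds more. The balls $B(a,\rho(a))$ with $a\in A$ are disjoint, and each has at least $(1-\eta)n/k$ points. They lie in $X$, because $d(a,c)>2\rho(a)\ge\rho(a)+r_k(c)$ for all $c\in C$.

We also have $\theta_0(a)\ge d(a,F)>2\rho(a)$. Thus any $y\in B(a,\rho(a))$ with $h_0(y)\le\tau$ satisfies
$$\theta_0(a)-d(a,y)>\rho(a)\ge\tau\ge h_0(y).$$
By Property 3, each ball contains at most $\eta n/k$ such points. But $X$ contains more than $E$ points with $h_0(y)\le\tau$. Counting the other points of $X$ gives
$$|A|(1-2\eta)\frac nk\le|X|-E\le(k-|C|-f-4\eta k)\frac nk.$$
Since $2\eta|A|\le4\eta k$, it follows that $|A|\le k-|C|-f$. In particular, $A$ contains all added points, and the output has size at most $k$. ∎

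**Theorem 12.** *For every metric space on $n$ points and every $1\le k\le n$, a 2-fair set of at most $k$ centers can be computed with probability at least $1-1/n$ in time $\tilde O(n^{9/5}k^{1/5})$.*

*Proof.* The sets passed to Pivots are nested. When a center $c$ ends a phase, $B(c,2\tau)$ contains at least $n/(2M)$ points of the current set, and none of them belongs to the next set. So, as long as no call fails, there are at most $2M+1$ phases. All randomized steps therefore succeed with probability $1-O(n^{-2})$. Correctness follows from Lemmas 10 and 11.

We count the executions of Steps 4(b) and 4(c). Each is applied to a given $x$ at most once per phase, and at that moment $h_0(x)\le e(x)=\tau$. Consider the last iteration of a phase that reaches Step 4. A point $x$ treated by 4(b) or 4(c) in this phase is of one of two types.

- It is still in $X$ at the start of that iteration. By Step 3, there are at most $E$ such points.
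- It was removed earlier in the phase by a center $c$ that did not end the phase. Then $\theta(c)>2r_k(c)$.

Each point is removed only once. So Step 4(b) is executed at most $n+(2M+1)E=\tilde O(n)$ times, and each execution reveals fewer than $n/M$ pairs.

Suppose that a point $x$ of the second type was treated by Step 4(c). At that moment $h(x)\le e(x)=\tau\le r_k(c)$, and hence
$$\theta(c)-d(c,x)>r_k(c)\ge h(x).$$
Property 3 allows at most $\eta n/k$ such points per center. So Step 4(c) is executed at most $\eta n+(2M+1)E=\tilde O(n/M)$ times, and each execution reveals $n$ pairs.

Including Step 1, the algorithm reveals $\tilde O(n^2/M)$ pairs. Balanced search trees maintain $\hat r$, both minima in Step 2 and the count in Step 3. They need logarithmic time per revealed pair and per iteration, and $\tilde O(n)$ time per center. The calls to Pivots take time $\tilde O(nkM^3)$, and Step 6 takes time $\tilde O(nk/\eta^2)=\tilde O(nkM^4)$. The total is
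$$\tilde O(n^2/M+nkM^4)=\tilde O(n^{9/5}k^{1/5}).$$
We abort if this bound is exceeded. ∎

## 7 LOWER BOUNDS

We construct instances with $\Theta(n)$ points whose balls of radius 10 fall short of $q$ points by a fraction $\Theta(1/k)$. Every fair solution leaves most of these points without a nearby center. An algorithm must therefore check that their balls really are too small, which takes $\Omega(k^2)$ queries per point on average.

### 7.1 THE INSTANCE

Assume that $k\ge k_0$ for a large constant $k_0$ and that $k^3\ln n\le n$. Set
$$g=\lfloor k/3\rfloor+1,\qquad s=\lceil3g/4\rceil,\qquad m=\lfloor q/4\rfloor,\qquad b=\lceil q/g\rceil,\qquad D=40b.$$
Then $3g-3\le k<3g$, $D\le q/20$ and $b\ge\max\{2g,n^{1/3}\}$.

There are $g$ *regions*. Each has its own copy of the following disjoint sets.

| Set | Size |
|---|---|
| $U=\{u_1,\dots,u_m\}$, $W=\{w_1,\dots,w_m\}$, $V_1$, $V_2$ | $m$ each |
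| $U'$, $K$ | $q-m-D$ each |
| $W'$ | $q-2m+b$ |
| $Y$ | $D+b$ |

Write $V=V_1\cup V_2$. Split $K$ into $K_1$ and $K_2$ as evenly as possible. Split $U$ into *blocks* of size between $b/2$ and $b$; there are at most $g/2$ blocks. The region also contains points $a_1,a_2$, a set $F=\{f_0,f_1,f_2\}$, and a set $O$ with one point $o_\beta$ for each block $\beta$.

Outside the regions there are sets $Z_1,\dots,Z_s$ of size $D$, and one point $z_{i,t}$ for each region $i$ and each $1\le t\le s$. The large sets of a region have $3q-D+2b$ points. Its other points and its points $z_{i,t}$ number at most $2g\le b$. The total is at most
$$g(3q-37b)+sD\le3gq-7gb+D\le(3g-6)q\le k(q-1)<n.$$
We add isolated points to reach exactly $n$.

The hidden part $H$ of the instance specifies, in each region, a set $H_j\subseteq V$ for every $j\le m$. We regard $H$ as a collection of bits $\mathbf 1[x\in H_j]$. The following table lists all edges of an undirected graph $G(H)$. Sets refer to the region of the point in the first column, which is region $i$ for $z_{i,t}$.

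| Point | Edge length | Joined to |
|---|---|---|
| $u_j$ | 10 | $K\cup H_j$ |
| $a_1$ | 13 | $K\cup V_1\cup Y$ |
| $a_2$ | 13 | $W\cup W'\cup V_2$ |
| $w_j$ | 15 | $(W\setminus\{w_j\})\cup W'\cup(V\setminus H_j)$ |
| $o_\beta$ | 17 | $(U\setminus\beta)\cup U'\cup Y$ |
| $f_0$ | 19 | $U'\cup W'$ |
| $f_\nu$, $\nu\in\{1,2\}$ | 19 | $U'\cup K_\nu$ |
| $z_{i,t}$ | 21 | $U\cup U'\cup Z_t$ |

The metric $d$ is the shortest-path distance in $G(H)$, truncated at 44.

Call $H$ *balanced* if $|H_j|\le m+b$ for all $j$ in all regions. For balanced $H$, adding up the set sizes shows that every point in the first column, other than the $u_j$, has fair radius at most its listed edge length. For $w_j$ the count includes $w_j$ itself. If $|H_j|\ge m+D$, then $r_k(u_j)\le10$.

The *reach* of a listed point is $2.05$ times its listed edge length, rounded down. A center *serves* the point if it lies within its reach. The possible servers are as follows, for every $H$.

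| Point | Reach | All points within reach lie in |
|---|---|---|
| $u_j$ | 20 | $U\cup K\cup V\cup O$ |
| $a_1$ | 26 | $\{a_1\}\cup K\cup V_1\cup Y\cup U$ |
| $a_2$ | 26 | $\{a_2\}\cup W\cup W'\cup V_2\cup U$ |
| $w_j$ | 30 | $\{a_1,a_2\}\cup W\cup W'\cup V\cup(U\setminus\{u_j\})$ |
| $o_\beta$ | 34 | $\{a_1\}\cup O\cup(U\setminus\beta)\cup U'\cup Y\cup K\cup V$ |
| $f_0$ | 38 | $\{a_2\}\cup F\cup O\cup U'\cup W\cup W'$ |
| $f_\nu$, $\nu\in\{1,2\}$ | 38 | $\{a_1\}\cup F\cup O\cup U'\cup U\cup K_\nu$ |
| $z_{i,t}$ | 43 | $U\cup U'\cup K\cup V\cup O\cup F\cup Z_t\cup\{z_{i',t'}:i'=i\text{ or }t'=t\}$ |

To verify the table, note that every edge has length at least 10. In all rows but the last, only paths of at most two edges fit within the reach. In the last row, the only path with more edges has lengths $21,10,10$ and ends in $U$. The points $u_j$ and $w_j$ have no common neighbor.

### 7.2 THE STRUCTURE OF FAIR SOLUTIONS

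Call a region *bare* for $C$ if it contains exactly two centers, namely $a_1$ and a point of $\{a_2\}\cup W\cup W'$. By the table, no $u_j$ in a bare region is served.

**Lemma 13.** *Let $H$ be balanced and let $C$ be $2.05$-fair. Then every region is bare or contains at least three centers.*

*Proof.* All distances are integers, so $C$ serves every listed point other than the $u_j$. Consider a region with at most two centers. The possible servers of $a_1$ and of $f_0$ are disjoint and lie in the region. So it has exactly two centers: $y$, which serves $a_1$, and $y'$, which serves $f_0$.

Suppose that $y=u_j$, and let $\beta$ be the block of $u_j$. Then $y$ serves neither $w_j$ nor $o_\beta$. A point serving both $f_0$ and $w_j$ lies in $\{a_2\}\cup W\cup W'$, and no such point serves $o_\beta$. This is a contradiction.

Hence $y\in\{a_1\}\cup K\cup V_1\cup Y$, and $y$ does not serve $a_2$. So $y'$ serves both $f_0$ and $a_2$, which gives $y'\in\{a_2\}\cup W\cup W'$. Then $y'$ serves neither $f_1$ nor $f_2$. So $y$ serves both, which forces $y=a_1$. ∎

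**Lemma 14.** *Let $H$ be balanced and let $C$ be $2.05$-fair with $|C|\le k$. Then at least $3g/4$ regions are bare.*

*Proof.* Since $k<3g$, there is an $i$ such that region $i$ and the points $z_{i,1},\dots,z_{i,s}$ together contain at most two centers. By Lemma 13, this region is bare and no $z_{i,t}$ is a center.

The two centers of a bare region serve no $z_{i,t}$. So, for each $t$, there is a center in $Z_t\cup\{z_{i',t}:i'\ne i\}$. These are $s$ distinct centers outside the regions. The regions therefore contain fewer than $3g-s$ centers in total. By Lemma 13, at least $s$ regions are bare. ∎

### 7.3 COUNTING QUERIES

Call $H$ *generic* if the following hold in every region.

- For any at most five indices $j$ and any prescribed bits $\mathbf 1[x\in H_j]$, each of $V_1$ and $V_2$ has at least six points $x$ with these bits.
- For any at most five points $x\in V$ and any prescribed bits $\mathbf 1[x\in H_j]$, each block has at least six points $u_j$ with these bits.

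**Lemma 15.** *For generic $H$, a distance $d(y,y')$ is determined by $y$, $y'$ and at most one bit of $H$. A bit is needed only if $\{y,y'\}$ is $\{u_j,x\}$ or $\{w_j,x\}$ with $x\in V$ in the same region, and that bit is $\mathbf 1[x\in H_j]$.*

*Proof.* Let $H$ and $H'$ be generic and agree on this bit, if there is one. A path from $y$ to $y'$ in $G(H)$ of length less than 44 has at most five vertices. We map the indices $j$ and the points of $V$ that occur on it to new ones.

Those belonging to $y$ and $y'$ stay fixed. We map the others one at a time, injectively, and within the same block or the same set $V_1$ or $V_2$. Since $H'$ is generic, we can ensure at each step that the bits of $H'$ among the images equal the bits of $H$ among the originals.

Keeping all other vertices fixed, we obtain a path of the same length from $y$ to $y'$ in $G(H')$. Exchanging $H$ and $H'$ shows that the truncated distances agree. ∎

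**Theorem 16.** *There is a constant $k_0$ such that the following holds for $k\ge k_0$ and $k^3\ln n\le n$. Any randomized algorithm that, on every metric space with $n$ points, returns a $2.05$-fair set of at most $k$ centers with probability at least $2/3$ makes $\Omega(nk^2)$ distance queries in the worst case.*

*Proof.* Let the algorithm make at most $Q$ queries. For any $H$, we run it by answering queries with the rule of Lemma 15, and we stop it if it exceeds $Q$ queries. This reads at most $Q$ bits. For generic $H$, the answers are the true distances.

Under the distribution $\Pr_0$, all bits of $H$ are independent and uniform. Put $\gamma=(D+b)/(2m)$, so that $\gamma=O(1/k)$ and $\gamma\le1/4$. For each of the $gm$ points $u=u_j$, the distribution $\Pr_u$ is the same, except that each bit of the corresponding set $H_j$ is 1 with probability $1/2+\gamma$.

Blocks have size at least $n^{1/3}/2$. By Chernoff bounds and a union bound over polynomially many conditions, $H$ is generic with probability $1-o(1)$ under each of these distributions. By Hoeffding's inequality, $|H_j|$ deviates from its mean by $b$ or more in a given direction with probability at most
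$$e^{-b^2/m}\le e^{-4q/g^2}\le n^{-4}.$$
So $H$ is balanced with probability $1-o(1)$ under $\Pr_0$. Under $\Pr_u$, the modified set has expected size $m+D+b$, so $r_k(u)\le10$ with probability $1-o(1)$.

Let $\mathcal E_u$ be the event that the region of $u$ is bare for the output. Lemma 14 gives
$$\frac1{gm}\sum_u\Pr\nolimits_0[\mathcal E_u]\ge\frac34\Big(\frac23-o(1)\Big)=\frac12-o(1).$$
If $r_k(u)\le10$ and $\mathcal E_u$ occurs, the output is not $2.05$-fair. Hence $\Pr_u[\mathcal E_u]\le1/3+o(1)$ for every $u$.

Let $Q_u$ be the number of distinct bits read from the set $H_j$ belonging to $u$. Consider the transcript formed by the algorithm's coins and the bits read. By the chain rule, the relative entropy of its distribution under $\Pr_0$ with respect to its distribution under $\Pr_u$ is
$$-\tfrac12\ln(1-4\gamma^2)\cdot\mathbb E_0[Q_u]\le4\gamma^2\,\mathbb E_0[Q_u].$$
The transcript determines $\mathcal E_u$, and $\sum_uQ_u\le Q$. Pinsker's inequality and concavity of the square root now give
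$$\frac16-o(1)\le\frac1{gm}\sum_u\gamma\sqrt{2\,\mathbb E_0[Q_u]}\le\gamma\sqrt{\frac{2Q}{gm}}.$$
For large $k_0$, the left side is at least $1/7$. Since $gm=\Omega(n)$ and $\gamma=O(1/k)$, we obtain $Q=\Omega(nk^2)$. ∎

A simpler instance covers large $k$. It shows that a restriction such as $k\le n^{1-\varepsilon}$ is needed for a polynomial saving over quadratic time.

**Theorem 17.** *There is a constant $k_0$ such that the following holds for $k_0\le k\le n/k_0$ and $2\le\alpha<3$. Finding an $\alpha$-fair set of at most $k$ centers with probability at least $2/3$ on every metric space with $n$ points requires $\Omega(nk)$ distance queries in the worst case.*

*Proof.* Split $P$ into a set $A$ of $\lceil n/50\rceil$ points and the remainder $X$. Distinct points of $X$ have distance 2, and all other distinct pairs have distance 3. Choose a uniform point $a\in A$ and, independently, a uniform set $S\subseteq X$ of size $q-1$. Lower the distances between $a$ and $S$ to 1. The result is a metric with $r_k(a)=1$, so every $\alpha$-fair set meets $S\cup\{a\}$.

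Fix the coins of an algorithm making at most $10^{-4}nk$ queries. Consider its queries and its output $C$ on the unmodified metric. A given pair is modified with probability at most $(q-1)/(|A||X|)\le52/(nk)$. So, except with probability $0.006$, the algorithm behaves identically on the modified metric.

If $|C|>k$, this output is invalid. Otherwise, for large $k_0$, we have $\Pr[a\in C]\le50k/n\le0.005$ and
$$\Pr[C\cap S=\emptyset]\ge\Big(1-\frac{q-1}{|X|-k}\Big)^k\ge\Big(1-\frac1{0.97k}\Big)^k\ge0.35.$$
Thus, for every choice of coins, the algorithm fails with probability at least $0.35-0.005-0.006>1/3$ over the instance. By averaging, it fails with probability more than $1/3$ on some fixed instance. ∎
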